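# A Short Convergence Proof for the Inexact Cayley Transform Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact Cayley transform method solves symmetric affine inverse eigenvalue problems by Newton-like steps, with an inner tolerance governed by an exponent $\beta\in(1,2]$. Bai, Chan and Morini proved that it converges locally with root-convergence rate at least $\beta$, provided that the prescribed eigenvalues are distinct and the Jacobian at the solution is nonsingular. We give a shorter proof under the same assumptions. Instead of propagating the error in the approximate eigenvectors, we follow the matrix that has these eigenvectors and the prescribed eigenvalues. Two elementary inequalities then reduce the theorem to one scalar recurrence. They also give an explicit sufficient condition on the initial guess.

**Keywords.** Inverse eigenvalue problem, Cayley transform, inexact Newton-like method, root-convergence

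**AMS subject classifications.** 65F18, 65F15, 65H10.

## 1 Introduction

Recovering a structured matrix from its spectrum is a basic task in control, vibration analysis and inverse Sturm-Liouville theory, see the survey by Chu and Golub [4]. Our goal is to simplify the convergence theory of one method for this task.

We start with the problem. Given real symmetric $n$-by-$n$ matrices $A_0,\ldots,A_n$, put

$$A(\mathbf c)\equiv A_0+\sum_{j=1}^n c_jA_j,\qquad \mathbf c\in\mathbb R^n, \tag{1}$$

and let $\boldsymbol\lambda(\mathbf c)$ be the vector of eigenvalues of $A(\mathbf c)$ in nondecreasing order. For a prescribed vector $\boldsymbol\lambda^*=(\lambda_1^*,\ldots,\lambda_n^*)^T$, the inverse eigenvalue problem (IEP) asks for $\mathbf c^*$ with $\boldsymbol\lambda(\mathbf c^*)=\boldsymbol\lambda^*$. We assume throughout that $\lambda_1^*<\cdots<\lambda_n^*$.

Method III of Friedland, Nocedal and Overton [5] keeps an orthogonal matrix $P_k$ of approximate eigenvectors and updates it by Cayley transforms. Its quadratic convergence in the root sense is proved in [2]. Bai, Chan and Morini [1] allowed its Jacobian equations to be solved inexactly. Their main result [1, Theorems 1 and 2] is that, if the Jacobian at $\mathbf c^*$ is nonsingular, the inexact method converges locally with root-convergence rate at least $\beta$. Here $\beta\in(1,2]$ is the exponent in the inner stopping criterion. Later work treats Ulm-like variants [12], backtracking [8] and multiple eigenvalues [13].

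The proof in [1] follows the error $P_k-Q_*$, where $Q_*$ is an eigenvector matrix of $A(\mathbf c^*)$. It rests on five lemmas, three of them taken from earlier work. It uses the analyticity of simple eigenvectors, a bound for the logarithm of $P_k^TQ_*$, and a comparison of the Cayley transform with the matrix exponential. The analysis in [8] uses the same error matrix and the same logarithm.

In this paper, we follow instead the matrix

$$M_k\equiv P_k\Lambda_*P_k^T,\qquad \Lambda_*\equiv\operatorname{diag}(\lambda_1^*,\ldots,\lambda_n^*),$$

and none of those tools is needed. The main point is to compare $M_{k+1}$ with the *new iterate* $A(\mathbf c^{k+1})$ rather than with the solution. This comparison is an exact algebraic identity, valid for steps of any size. Moreover, the distance from $M_k$ to $A(\mathbf c^k)$ directly bounds the quantity in the stopping criterion. Beyond elementary linear algebra, we quote only the Hoffman-Wielandt inequality, which is used once, at the initial guess.

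We remark that the geometric picture is not new. Chu [3] interpreted Method III as a move along a tangent to the manifold of matrices with spectrum $\boldsymbol\lambda^*$, followed by a lift back to that manifold. Tangent methods for general manifolds are analyzed in [7, 11, 14], and second-order estimates related to our two lemmas appear, with unspecified constants, in [14, Proposition 4.3]. The closest short argument known to us is that of Lewis and Wylie [7, §3]. It uses the inverse and implicit function theorems, and assumes exact steps and a lift that depends on the new point alone. The method of [1] satisfies neither assumption. Our contribution is a direct proof for that method, with explicit constants and without differential calculus.

We describe the exact method in §2 and the inexact one in §3, and give the proof in §4. Since the algorithm is unchanged, we refer to [1, §5] for numerical tests.

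## 2 The Cayley Transform Method

We write $\|\cdot\|$ for the Euclidean norm of a vector and the *Frobenius* norm of a matrix, and $\|\cdot\|_2$ for the spectral norm.

Let $P=[\mathbf p_1,\ldots,\mathbf p_n]$ be orthogonal and let $M=P\Lambda_*P^T$. Denote by $\mathbf r(\mathbf c,P)$ the vector of diagonal entries of $P^T(A(\mathbf c)-M)P$, that is,

$$[\mathbf r(\mathbf c,P)]_i=\mathbf p_i^TA(\mathbf c)\mathbf p_i-\lambda_i^*,\qquad 1\le i\le n. \tag{2}$$

This is an affine function of $\mathbf c$. Its linear part is the approximate Jacobian $J(P)$, with entries $[J(P)]_{ij}=\mathbf p_i^TA_j\mathbf p_i$.

Given $\mathbf c$, define the skew-symmetric matrix $Y$ by

$$[Y]_{ij}=\frac{\mathbf p_i^TA(\mathbf c)\mathbf p_j}{\lambda_j^*-\lambda_i^*},\qquad i\ne j. \tag{3}$$

The *Cayley update of $P$ at $\mathbf c$* is the orthogonal matrix

$$P_+=P\,(I+\tfrac12Y)(I-\tfrac12Y)^{-1}. \tag{4}$$

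The inverse exists and has spectral norm at most $1$, because $\|(I-\frac12Y)\mathbf x\|^2=\|\mathbf x\|^2+\frac14\|Y\mathbf x\|^2$ for all $\mathbf x$.

One step of Method III solves the Jacobian equation $\mathbf r(\mathbf c,P)=\mathbf 0$ for $\mathbf c$ and then replaces $P$ by $P_+$.

## 3 The Inexact Cayley Transform Method

Fix $\beta\in(1,2]$ and $\eta\ge0$.

**Algorithm I: Inexact Cayley Transform Method**

1. *Given $\mathbf c^0$, take any orthogonal $P_0$ with $P_0^TA(\mathbf c^0)P_0=\operatorname{diag}(\boldsymbol\lambda(\mathbf c^0))$.*

2. *For each $k\ge0$:*

   (a) *Find any $\mathbf c^{k+1}$ such that*
   $$\|\mathbf r(\mathbf c^{k+1},P_k)\|\le\eta\,\|\mathbf r(\mathbf c^k,P_k)\|^\beta. \tag{5}$$

   (b) *Let $P_{k+1}$ be the Cayley update of $P_k$ at $\mathbf c^{k+1}$.*

For $\eta=\|\boldsymbol\lambda^*\|^{-\beta}$ this is exactly Algorithm II of [1]. Indeed, $\mathbf r(\mathbf c^{k+1},P_k)$ and $\mathbf r(\mathbf c^k,P_k)$ are the vectors called $\mathbf r^k$ and $\boldsymbol\rho^k-\boldsymbol\lambda^*$ there, and the linear systems [1, (15)] are the transposed form of (4). For $\eta=0$ we recover Method III.

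## 4 Convergence Analysis

Let $\mathbf c^*$ solve the IEP, and write $A_*\equiv A(\mathbf c^*)=Q_*\Lambda_*Q_*^T$ with $Q_*=[\mathbf q_1,\ldots,\mathbf q_n]$ orthogonal. Throughout this section we make the two assumptions of [1]: the $\lambda_i^*$ are distinct, and the Jacobian $J_*\equiv J(Q_*)$ is nonsingular.

Each assumption supplies one constant. By the first, there is $\gamma>0$ with $|\lambda_i^*-\lambda_j^*|\ge\gamma$ for all $i\ne j$. By the second, there is $\kappa\ge1$ with

$$\|J_*(\mathbf c-\mathbf c^*)\|\le\|A(\mathbf c)-A_*\|\le\kappa\,\|J_*(\mathbf c-\mathbf c^*)\|,\qquad \mathbf c\in\mathbb R^n. \tag{6}$$

The left inequality holds because $J_*(\mathbf c-\mathbf c^*)$ is the diagonal of $Q_*^T(A(\mathbf c)-A_*)Q_*$. The right one holds because $A(\mathbf c)-A_*$ is linear in $\mathbf c-\mathbf c^*$, and hence in $J_*(\mathbf c-\mathbf c^*)$.

### 4.1 Preliminary Lemmas

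We need one inequality for Step (a) and one for Step (b). The first uses the classical gap argument for approximate eigenvectors and Rayleigh quotients, cf. [10, Chap. 11], which we give in full.

**Lemma 1** *Let $P$ be orthogonal, and suppose that $M=P\Lambda_*P^T$ satisfies $\|M-A_*\|\le\gamma/(4\kappa)$. Then $J(P)$ is nonsingular, and for every $\mathbf c\in\mathbb R^n$,*

$$\|A(\mathbf c)-A_*\|\le2\kappa\left(\|\mathbf r(\mathbf c,P)\|+\frac{\|M-A_*\|^2}{\gamma}\right). \tag{7}$$

**Proof:** Put $D=A(\mathbf c)-A_*$, $\mathbf r=\mathbf r(\mathbf c,P)$ and $t=\|M-A_*\|$. The vectors $\mathbf s_i=(A_*-\lambda_i^*I)\mathbf p_i$ are the columns of $(A_*-M)P$, so $\sum_i\|\mathbf s_i\|^2=t^2$.

Write $\mathbf p_i=\alpha_i\mathbf q_i+\mathbf w_i$ with $\mathbf w_i\perp\mathbf q_i$. Then $\mathbf s_i=(A_*-\lambda_i^*I)\mathbf w_i$, so $\mathbf s_i\perp\mathbf q_i$ and $\|\mathbf w_i\|\le\|\mathbf s_i\|/\gamma$. By (2), $[\mathbf r]_i=\mathbf p_i^TD\mathbf p_i+\mathbf w_i^T\mathbf s_i$. Subtracting $\mathbf q_i^TD\mathbf q_i$ gives

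$$[\mathbf r-J_*(\mathbf c-\mathbf c^*)]_i=(\mathbf p_i-\mathbf q_i)^TD(\mathbf p_i+\mathbf q_i)+\mathbf w_i^T\mathbf s_i .$$

Since $\|\mathbf p_i-\mathbf q_i\|\,\|\mathbf p_i+\mathbf q_i\|=2\sqrt{1-\alpha_i^2}=2\|\mathbf w_i\|$, this entry has modulus at most $(2\|D\|+t)\|\mathbf s_i\|/\gamma$. Summing squares over $i$ and using (6), we get

$$\|D\|\le\kappa\|\mathbf r\|+\frac{\kappa t}{\gamma}\,(2\|D\|+t).$$

As $2\kappa t/\gamma\le\frac12$, (7) follows.

Finally, if $J(P)\mathbf d=\mathbf 0$, the right side of (7) is constant on the line $\mathbf c=\mathbf c^*+\tau\mathbf d$. By (6), $\|\tau J_*\mathbf d\|$ is then bounded for $\tau\in\mathbb R$, so $\mathbf d=\mathbf 0$. □

The second inequality does not involve the solution and needs no smallness assumption. The identity (9) behind it is the familiar computation that relates Lyapunov and Stein equations through the Cayley transform.

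**Lemma 2** *Let $P$ be orthogonal and let $P_+$ be its Cayley update at any $\mathbf c\in\mathbb R^n$. Then $M=P\Lambda_*P^T$ and $M_+=P_+\Lambda_*P_+^T$ satisfy*

$$\|A(\mathbf c)-M_+\|\le\|\mathbf r(\mathbf c,P)\|+\frac{\|A(\mathbf c)-M\|^2}{\gamma}. \tag{8}$$

**Proof:** Split $P^T(A(\mathbf c)-M)P$ into its diagonal part $R$ and its off-diagonal part $N$. Then $\|R\|=\|\mathbf r(\mathbf c,P)\|$ and $\|N\|\le\|A(\mathbf c)-M\|$. By (3), $N=Y\Lambda_*-\Lambda_*Y$ and $\|Y\|\le\|N\|/\gamma$.

Put $V=(I-\frac12Y)^{-1}$. Since $P^TP_+=V(I+\frac12Y)$ and $I=V(I-\frac12Y)$,

$$P^T(M_+-M)P=V\Big[(I+\tfrac12Y)\Lambda_*(I-\tfrac12Y)-(I-\tfrac12Y)\Lambda_*(I+\tfrac12Y)\Big]V^T=VNV^T. \tag{9}$$

Therefore

$$P^T(A(\mathbf c)-M_+)P=R+N-VNV^T=R+(I-V)N+VN(I-V)^T.$$

Now $\|V\|_2\le1$ and $I-V=-\frac12VY$. Hence each of the last two terms has norm at most $\frac12\|Y\|\,\|N\|\le\|N\|^2/(2\gamma)$, and (8) follows. □

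### 4.2 Convergence Rate of Algorithm I

With $M_k=P_k\Lambda_*P_k^T$, define the error $e_k$ and the function $\theta$ by

$$e_k\equiv\|A(\mathbf c^k)-A_*\|+\|A(\mathbf c^k)-M_k\|,\qquad \theta(t)\equiv6\kappa\left(\eta\,t^{\beta-1}+\frac t\gamma\right),\quad t\ge0.$$

The Hoffman-Wielandt inequality [6] states that the Euclidean distance between the ordered eigenvalue vectors of two real symmetric matrices is at most the Frobenius distance between the matrices. Thus $\|A(\mathbf c^0)-M_0\|=\|\boldsymbol\lambda(\mathbf c^0)-\boldsymbol\lambda^*\|\le\|A(\mathbf c^0)-A_*\|$, and

$$e_0\le2\|A(\mathbf c^0)-A_*\|. \tag{10}$$

We first prove local convergence.

**Theorem 1** *Assume that the $\lambda_i^*$ are distinct and that $J_*$ is nonsingular, and let $\beta\in(1,2]$ and $\eta\ge0$. If*

$$\zeta\equiv\theta\big(2\|A(\mathbf c^0)-A_*\|\big)<1,$$

*then every $J(P_k)$ in Algorithm I is nonsingular, and*

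$$\|J_*(\mathbf c^k-\mathbf c^*)\|\le e_k\le\frac{\gamma}{6\kappa}\,\zeta^{\beta^k},\qquad k\ge0. \tag{11}$$

*In particular, there is $\delta>0$ such that $\mathbf c^k\to\mathbf c^*$ whenever $\|\mathbf c^0-\mathbf c^*\|\le\delta$.*

**Proof:** Suppose that $\theta(e_k)\le1$. Put $\sigma=\eta e_k^\beta+e_k^2/\gamma$, so that $6\kappa\sigma=\theta(e_k)e_k\le e_k$. Since $\|M_k-A_*\|\le e_k\le\gamma/(6\kappa)$, Lemma 1 applies to $P_k$. In particular $J(P_k)$ is nonsingular, so Step (a) can be carried out.

The vector $\mathbf r(\mathbf c^k,P_k)$ is the diagonal of $P_k^T(A(\mathbf c^k)-M_k)P_k$, so (5) gives $\|\mathbf r(\mathbf c^{k+1},P_k)\|\le\eta e_k^\beta$. By Lemma 1,

$$\|A(\mathbf c^{k+1})-A_*\|\le2\kappa\sigma\le e_k.$$

Hence $\|A(\mathbf c^{k+1})-M_k\|\le2e_k$, and by Lemma 2,

$$\|A(\mathbf c^{k+1})-M_{k+1}\|\le4\sigma.$$

Adding these bounds and using $\kappa\ge1$, we obtain

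$$e_{k+1}\le6\kappa\sigma=\theta(e_k)\,e_k. \tag{12}$$

The function $\theta$ is increasing, and $\theta(st)\le s^{\beta-1}\theta(t)$ for $0\le s\le1$ because $\beta\le2$. So (12) implies $\theta(e_{k+1})\le\theta(e_k)^\beta$. By (10), $\theta(e_0)\le\zeta<1$, and induction gives $\theta(e_k)\le\zeta^{\beta^k}$ for all $k$. Together with (6) and $6\kappa e_k/\gamma\le\theta(e_k)$, this proves (11). The last assertion holds because $\zeta\to0$ as $\mathbf c^0\to\mathbf c^*$. □

To state the rate, we use the terminology of [9, Chap. 9].

**Definition 1** *For a sequence $\mathbf x^k\to\mathbf x^*$, put $R_1=\limsup_k\|\mathbf x^k-\mathbf x^*\|^{1/k}$ and $R_p=\limsup_k\|\mathbf x^k-\mathbf x^*\|^{1/p^k}$ for $p>1$. Its root-convergence rate is $\inf\{p\ge1:R_p=1\}$, or $\infty$ if all $R_p$ vanish.*

**Theorem 2** *With the hypotheses of Theorem 1, including $\zeta<1$, the root-convergence rate of $\{\mathbf c^k\}$ is at least $\beta$.*

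**Proof:** By (11), $\|\mathbf c^k-\mathbf c^*\|\le C\zeta^{\beta^k}$ with $C=\gamma\|J_*^{-1}\|_2/(6\kappa)$. Since $\beta^k/k\to\infty$, and $\beta^k/p^k\to\infty$ for $1<p<\beta$, we have $R_p=0$ for all $p\in[1,\beta)$. □

Taking $\eta=\|\boldsymbol\lambda^*\|^{-\beta}$ gives Theorems 1 and 2 of [1] in full. Taking $\eta=0$ and $\beta=2$ shows that, under the same two assumptions, Method III has root-convergence rate at least $2$ whenever $\|A(\mathbf c^0)-A_*\|<\gamma/(12\kappa)$.

We close by noting that the convergence of the eigenvectors, which [1] obtains along the way, also follows under the hypotheses of Theorem 1. In the notation of Lemma 2 we have $P_+-P=PVY$, and hence

$$\|P_{k+1}-P_k\|\le\frac{\|A(\mathbf c^{k+1})-M_k\|}{\gamma}\le\frac{2e_k}{\gamma}.$$

By (12), $e_{k+1}\le\zeta e_k$. So $P_k$ tends to an orthogonal matrix $P_\infty$, with $\|P_k-P_\infty\|\le2e_k/(\gamma(1-\zeta))$. By (11), its root-convergence rate is again at least $\beta$. Since $M_k\to A_*$, we have $A_*=P_\infty\Lambda_*P_\infty^T$, so the columns of $P_\infty$ are eigenvectors of $A(\mathbf c^*)$.
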